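\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)},noitemsep,topsep=2pt}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}\def\B{\mathbb{B}}\def\AL{\mathcal{L}}
\def\ox{\bar x}\def\oz{\bar z}\def\lm{\lambda}\def\olm{\bar\lambda}
\def\ph{\varphi}\def\Th{\Theta}\def\Lm{\Lambda}\def\ve{\varepsilon}
\def\la{\langle}\def\ra{\rangle}\def\dd{\mathrm{d}}\def\dn{\downarrow}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\prox}{prox}\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}

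\begin{document}
\begin{center}
{\bf LINEAR CONVERGENCE OF AUGMENTED LAGRANGIAN METHODS UNDER SECOND-ORDER SUFFICIENCY ALONE: A COMPLETE CHARACTERIZATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The augmented Lagrangian method is known to converge linearly under the second-order sufficient condition alone when the convex outer function $g$ of a composite problem is piecewise linear-quadratic. We determine all closed convex functions for which this is true. The conclusion holds at a point $(\oz,\olm)$ of the graph of $\partial g$, for all smooth data, if and only if $\partial g$ is calm there and the set $\partial g(\oz)$ is polyhedral near $\olm$. This class contains all convex piecewise smooth functions, as well as functions for which the error bound behind the existing theory is false. Outside the class, linear convergence already fails for a strongly convex problem with at most two linear equations. For semialgebraic, and more generally definable, $g$, the same two conditions characterize when second-order sufficiency yields the KKT error bound, linear convergence of a single-loop linearized ADMM, and linear convergence of progressive decoupling. No constraint qualification, strict complementarity, or variational convexity is assumed.}

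\section{Introduction}

Local convergence theorems for the augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow} usually combine a second-order sufficient condition (SOSC) with regularity assumptions on the constraints and the multipliers. The purpose of this paper is to find out exactly when the latter can be omitted. We consider the composite problem
\begin{equation}\label{comp}
\text{minimize}\;\;\ph(x)+g(\Phi(x))\quad\text{subject to}\;\;x\in\Th,
\end{equation}
where $\ph:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ are of class $\mathcal C^2$, the set $\Th$ is convex and polyhedral, and $g:\R^m\to(-\infty,\infty]$ is an {\em arbitrary} proper lower semicontinuous convex function. Its augmented Lagrangian is
\begin{equation}\label{aug}
\AL(x,\lm,\rho):=\min_{z\in\R^m}\Big\{\ph(x)+g(z)+\la\lm,\Phi(x)-z\ra+\frac\rho2\|\Phi(x)-z\|^2\Big\}.
\end{equation}

Fern\'andez and Solodov \cite{FS} proved that, in nonlinear programming, the SOSC at one multiplier gives local linear convergence of the ALM with no further assumption. Hang and Sarabi \cite{HS21} proved the same for convex piecewise linear-quadratic (CPLQ) $g$ and affine $\Th$, and they pointed to polyhedrality as the obstacle to going further. The results for other $g$ carry extra hypotheses: the strict Robinson condition in \cite{KS}, calmness conditions on the KKT system in \cite{HMS,WD}, and strong variational sufficiency in \cite{R23}. The closest one is \cite{HS23}, which assumes two second-order properties of $g$ together with calmness of the multiplier mapping of the given problem. All of these conditions are sufficient. They leave open which functions $g$ allow the SOSC to stand alone.

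We show that the answer does not involve the second-order behavior of $g$ beyond a single calmness estimate. Given $\olm\in\partial g(\oz)$, consider the conditions
\begin{itemize}[noitemsep,topsep=2pt]
\item[(P)] the set $\partial g(\oz)$ coincides with a polyhedral set near $\olm$;
\item[(C)] there is $\kappa\ge0$ such that $\dist(\lm,\partial g(\oz))\le\kappa\|z-\oz\|$ for all $(z,\lm)\in\gph\partial g$ near $(\oz,\olm)$.
\end{itemize}
Our main result, Theorem~\ref{main}, states that the SOSC at $(\ox,\olm)$ implies linear convergence of the ALM for every problem \eqref{comp} with $\Phi(\ox)=\oz$ {\em if and only if} (P) and (C) hold. Sufficiency requires neither twice epi-differentiability nor any representation of $g$. It cannot be obtained from Fischer's framework \cite{Fis}, on which \cite{FS,HS21,HS23} rest, because the KKT error bound may fail; see Example~\ref{osc}. Necessity shows that the polyhedrality in \cite{HS21} is not an artifact of the proof. For instance, the only cones and norms for which the SOSC always suffices are the polyhedral ones. We stress that the theorem classifies outer functions. An individual problem may well enjoy linear convergence when (P) or (C) fails.

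The second result, Theorem~\ref{main2}, shows that the same boundary governs other methods when $g$ is semialgebraic or, more generally, definable. One is the linearized alternating direction method of multipliers (ADMM), which has no subproblem in $x$; see \cite{BKSV,BST} for schemes of this kind. The other is Rockafellar's progressive decoupling \cite{R19}, here with augmented Lagrangian subproblems. Local results for such methods on nonconvex problems have used elicitable monotonicity \cite{R19}, strong variational sufficiency \cite{XYL}, or regular smooth equality constraints \cite{Har}. To our knowledge, their linear convergence under the SOSC alone is new even for nonlinear programs.

Several ingredients come from earlier work. The uniform growth condition and its use in estimating subproblem solutions follow \cite{FS,HS21}. Combining calmness with Hoffman's bound is standard in convex optimization \cite{ZS,CST}, and the necessity of error bounds for uniform linear rates is studied in \cite{LTT}. Our converse uses a characterization of polyhedral cones that goes back to Mirkil \cite{Mir} and Klee \cite{Kle}, together with the dual form of the ALM \cite{R76}. The analysis of the splitting methods derives from the SOSC an inequality of weak Minty type; compare \cite{Pen,DDJ}, where such relaxations of monotonicity appear.

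Section~\ref{s2} fixes the terminology. Section~\ref{s3} studies (P) and (C) as properties of $g$, and Section~\ref{s4} combines them with the SOSC. Sections~\ref{s5} and~\ref{s6} prove the two characterizations. Section~\ref{s7} applies them to standard classes of problems.

\section{Preliminary Definitions and Results}\label{s2}

We write $\B_r(x)$ for a closed ball, $[w]$ for the span of $w$, and $P_C$, $T_C$, $N_C$ for the projection, the tangent cone, and the normal cone of a convex set $C$. The set $\cone C:=\{tc\mid t\ge0,\ c\in C\}$ is taken {\em without} closure. The conjugate of $g$ is $g^*$, and its second subderivative at $(\oz,\olm)\in\gph\partial g$ is
\[
\dd^2g(\oz,\olm)(\eta):=\liminf_{t\dn0,\ \eta'\to\eta}\frac{g(\oz+t\eta')-g(\oz)-t\la\olm,\eta'\ra}{t^2/2}\ \ge0.
\]
Put $L(x,\lm):=\ph(x)+\la\lm,\Phi(x)\ra$. By \cite[Theorem~2.26]{RW}, the minimum in \eqref{aug} is attained at $z=\prox_{g/\rho}(\Phi(x)+\lm/\rho)$, and
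\begin{equation}\label{plus}
\lm^+:=\lm+\rho(\Phi(x)-z)\in\partial g(z),\qquad\nabla_x\AL(x,\lm,\rho)=\nabla_xL(x,\lm^+).
\end{equation}
For $\ox\in\Th$ with $\Phi(\ox)=\oz$, the set of Lagrange multipliers is
\[
\Lm:=\{\lm\in\partial g(\oz)\mid-\nabla_xL(\ox,\lm)\in N_\Th(\ox)\}.
\]
The SOSC holds at $(\ox,\olm)$, where $\olm\in\Lm$, if
\begin{equation}\label{sosc}
\la\nabla^2_{xx}L(\ox,\olm)w,w\ra+\dd^2g(\oz,\olm)(\nabla\Phi(\ox)w)>0\quad\text{for all }w\in K\setminus\{0\},
\end{equation}
with $K:=T_\Th(\ox)\cap[\nabla_xL(\ox,\olm)]^\perp$. This is the condition of \cite{HS21}, since $\dd^2g(\oz,\olm)$ is infinite outside the critical cone of $g$.

\begin{Definition}[polyhedral calmness and admissible problems]
Fix $(\oz,\olm)\in\gph\partial g$. The function $g$ is {\em polyhedrally calm} at $\oz$ for $\olm$ if (P) and (C) hold. A problem \eqref{comp} with a distinguished point $\ox\in\Th$ is {\em admissible} if $\Phi(\ox)=\oz$, $\olm\in\Lm$, and \eqref{sosc} holds. The dimension $n$ is arbitrary.
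\end{Definition}

Let $\Omega:=\{\ox\}\times\Lm$ and $\Delta(x,\lm):=\dist((x,\lm),\Omega)$. The residual
\[
R(x,\lm):=\|x-P_\Th(x-\nabla_xL(x,\lm))\|+\|\Phi(x)-\prox_g(\Phi(x)+\lm)\|
\]
is locally Lipschitz and vanishes on $\Omega$, so $R=O(\Delta)$ near $(\ox,\olm)$. We say that a method with iterates $\omega^k=(x^k,\lm^k)$ {\em converges linearly around} $\bar\omega=(\ox,\olm)$ if there are $c>0$ and $q\in(0,1)$ such that every run started close enough to $\bar\omega$ is well defined, converges to a point of $\Omega$, and satisfies
\begin{equation}\label{lin}
\dist(\omega^k,\Omega)\le cq^k\dist(\omega^0,\Omega)\quad\text{for all }k.
\end{equation}

Replacing $g$ by $g(\oz+\cdot)-g(\oz)-\la\olm,\cdot\ra$, $\Phi$ by $\Phi-\oz$, and $\ph$ by $\ph+\la\olm,\Phi\ra$ merely translates $z$ and $\lm$ in all conditions and algorithms of this paper. When convenient, we may therefore assume that
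\begin{equation}\label{norm}
\oz=0,\quad\olm=0,\quad g(0)=0,\qquad\text{and write}\quad S:=\partial g(0),\quad Q:=\cone S.
\end{equation}
Then $g\ge0$, $g^*\ge0$, and $S=\{\lm\mid g^*(\lm)=0\}$.

Let $C$ be a convex set containing $0$ such that $\cone C$ is polyhedral, and choose generators $a_1,\dots,a_l\in C$ of this cone. By Carath\'eodory's theorem there is $c_0>0$ such that every $\nu\in\cone C$ can be written as
\begin{equation}\label{car}
\nu=\sum_ic_ia_i\quad\text{with}\quad c_i\ge0,\quad\sum_ic_i\le c_0\|\nu\|.
\end{equation}
Hence $C$ and $\cone C$ coincide near $0$. In particular, under \eqref{norm}, condition (P) holds if and only if $Q$ is polyhedral. The next criterion is essentially due to Mirkil and Klee \cite{Mir,Kle}; we include a proof of the form we need.

\begin{Lemma}[criterion for polyhedrality]\label{klee}
Let $Q\subset\R^m$ be a convex cone containing $0$. If $Q+[d]$ is closed for every $d\in Q$, then $Q$ is polyhedral.
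\end{Lemma}
\begin{proof}
We use induction on $m$. The cases $m\le1$ and $Q=\{0\}$ are trivial. Taking $d=0$ shows that $Q$ is closed. Fix a unit vector $d\in Q$. For each $d'\in Q$, the set $Q+[d]+[d']=Q+[d+d']$ is closed. Thus the projection $(Q+[d])\cap[d]^\perp$ of $Q$ onto $[d]^\perp$ satisfies the hypothesis, and so it is polyhedral. Then $\cone(Q-d)=Q+[d]$ is polyhedral, and by \eqref{car} the sets $Q$ and $Q+[d]$ coincide on an open neighborhood of $d$.

Finitely many of these neighborhoods, with centers $d_i$, cover the unit vectors of $Q$. The cone $Q':=\bigcap_i(Q+[d_i])$ is polyhedral and contains $Q$, and $Q\setminus\{0\}$ is both open and closed in $Q'\setminus\{0\}$. If $Q'$ is a line, then $Q$ is clearly polyhedral. Otherwise $Q'\setminus\{0\}$ is connected, and $Q=Q'$.
\end{proof}

We call $g$ {\em definable} if it is definable in an o-minimal structure on the real field \cite{DM}. Semialgebraic functions, and hence CPLQ functions, are examples. In this case $g^*$ and $\gph\partial g$ are definable too. We use two facts from \cite[Section~4]{DM}. First, every point in the closure of a definable set is the limit of a definable curve in that set. Second, a definable function $b:(0,1)\to\R$ is $\mathcal C^1$, and either constant or strictly monotone, near $0$. The second fact implies that
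\begin{equation}\label{tame}
\text{if $b$ is bounded, then $b(0+)$ exists and $tb'(t)\to0$ as $t\dn0$.}
\end{equation}
Indeed, $tb'(t)$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $b$ unbounded. The data $\ph$ and $\Phi$ are never assumed definable.

\section{Variational Properties of Outer Functions}\label{s3}

We first show that (P) and (C) fail in the same way: the conjugate $g^*$ is flat to second order along a direction that leaves its zero set.

\begin{Proposition}[existence of flat directions]\label{flat}
Assume \eqref{norm}, and suppose that $g$ is not polyhedrally calm at $0$ for $0$. Then there are $\mu\in S$ and a unit vector $\xi$ with $\la\xi,\mu\ra=0$ and $\xi\notin Q+[\mu]$ such that
\begin{equation}\label{f1}
g^*(\mu+t_j\xi_j)=o(t_j^2)\quad\text{for some }t_j\dn0\text{ and }\xi_j\to\xi.
\end{equation}
If {\rm(P)} fails or $g$ is definable, there are even vectors $\xi_t$, $t>0$, such that
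\begin{equation}\label{f2}
\xi_t\to\xi\quad\text{and}\quad g^*(\mu+t\xi_t)=o(t^2)\quad\text{as }t\dn0.
\end{equation}
These assertions remain true when $\mu$ is replaced by $a\mu$ with $a\in(0,1]$.
\end{Proposition}
\begin{proof}
Suppose that (P) fails. By Lemma~\ref{klee} there is $\mu\in Q$ such that $Q+[\mu]$ is not closed. Rescale it so that $2\mu\in S$. Then $\pm\mu\in S-\mu$, whence $\cone(S-\mu)=Q+[\mu]$. Choose $\xi$ in the closure of this cone but not in the cone itself. Both sets are invariant under translation by $[\mu]$, so we can take $\xi$ of unit length and orthogonal to $\mu$. Since $\xi\in T_S(\mu)$ and $S$ is convex, $\dist(\mu+t\xi,S)=o(t)$. This gives \eqref{f2}, with $g^*(\mu+t\xi_t)=0$.

Suppose next that (P) holds and (C) fails. Choose $\delta>0$ with $S\cap\B_\delta(0)=Q\cap\B_\delta(0)$. There are $(z_j,\lm_j)\to(0,0)$ in $\gph\partial g$ with $t_j:=\dist(\lm_j,Q)>j\|z_j\|$. Put $\nu_j:=P_Q(\lm_j)$ and $\xi_j:=(\lm_j-\nu_j)/t_j$. For large $j$ we have $\nu_j\in S$, and $z_j\in\partial g^*(\lm_j)$ gives
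\[
g^*(\lm_j)\le\la z_j,\lm_j-\nu_j\ra\le t_j^2/j.
\]
Along a subsequence, $\xi_j\to\xi$ and all $\nu_j$ lie in $\ri F$ for one face $F$ of $Q$. Fix $\mu\in\ri F$ with $\|\mu\|<\delta/2$. Since $\xi_j\in N_Q(\nu_j)=N_Q(\mu)$, the unit vector $\xi$ lies in the polar of $Q+[\mu]$. Hence $\la\xi,\mu\ra=0$ and $\xi\notin Q+[\mu]$. For large $j$ we have $2\mu-\nu_j\in F\cap\B_\delta(0)\subset S$, and so
\[
g^*\big(\mu+\tfrac12t_j\xi_j\big)\le\tfrac12g^*(\lm_j)+\tfrac12g^*(2\mu-\nu_j)=o(t_j^2).
\]
This proves \eqref{f1}. If $g$ is definable, so is the function
\[
t\mapsto\inf_{\xi'}\big\{\|\xi'-\xi\|+t^{-2}g^*(\mu+t\xi')\big\}\in[0,1].
\]
It has a limit as $t\dn0$, which is $0$ by \eqref{f1}. This is \eqref{f2}. The last assertion follows from $g^*(a\lm)\le ag^*(\lm)$.
\end{proof}

The SOSC concerns values of $g$, whereas splitting methods see only its subgradients. The next result connects the two. The difficulty is that $\lm_j-\olm$ below may be much larger than $t_j$, so the graphical derivative of $\partial g$ does not suffice.

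\begin{Proposition}[subgradients and second subderivatives]\label{euler}
Let $g$ be definable and polyhedrally calm at $\oz$ for $\olm$. Let $t_j\dn0$, $(z_j-\oz)/t_j\to\bar\eta$, $\lm_j\in\partial g(z_j)$, and $\mu_j\in\partial g(\oz)$, with $\lm_j\to\olm$ and $\mu_j\to\olm$. Then
\[
\liminf_{j\to\infty}\frac{\la\lm_j-\mu_j,z_j-\oz\ra}{t_j^2}\ge\dd^2g(\oz,\olm)(\bar\eta).
\]
\end{Proposition}
\begin{proof}
Assume \eqref{norm}. By (P) we can write $\mu_j=\theta_j\nu_j$ with $\nu_j\in S$ and $0\le\theta_j\to0$. Monotonicity of $\partial g$ gives
\[
\la\lm_j-\mu_j,z_j\ra=(1-\theta_j)\la\lm_j,z_j\ra+\theta_j\la\lm_j-\nu_j,z_j\ra\ge(1-\theta_j)\la\lm_j,z_j\ra
\]
and $\la\lm_j,z_j\ra\ge0$. It is thus enough to prove $\dd^2g(0,0)(\bar\eta)\le\alpha$ for every real $\alpha>\liminf_j\la\lm_j,z_j\ra/t_j^2$.

The point $(0,\bar\eta,0)$ lies in the closure of the definable set
\[
\{(t,\eta,\lm)\mid t>0,\ \lm\in\partial g(t\eta),\ \la\lm,\eta\ra\le\alpha t\}.
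\]
Select a definable curve in this set that tends to it, and parametrize the curve by its first component. For small $t>0$ we obtain definable $\mathcal C^1$ maps $\eta(t)\to\bar\eta$ and $\lm(t)\to0$. The function $\psi(t):=g(t\eta(t))$ is $\mathcal C^1$ near $0$ and satisfies $0\le\psi(t)\le\la\lm(t),t\eta(t)\ra\le\alpha t^2$. Since $s\mapsto\psi(s)-\la\lm(t),s\eta(s)\ra$ is minimized at $s=t$, we have
\[
\frac{\psi'(t)}t=\frac{\la\lm(t),\eta(t)\ra}t+\la\lm(t),\eta'(t)\ra\le\alpha+\la\lm(t),\eta'(t)\ra.
\]
Applying \eqref{tame} to $\psi(t)/t^2$ gives $\lim\psi'(t)/t=\lim2\psi(t)/t^2\ge\dd^2g(0,0)(\bar\eta)$. It remains to show that
\begin{equation}\label{claim}
\limsup_{t\dn0}\la\lm(t),\eta'(t)\ra\le0.
\end{equation}

Let $a_1,\dots,a_l\in S$ generate $Q$. By (C) and \eqref{car},
\[
\lm(t)=\sum_ic_i(t)a_i+O(t)\quad\text{with }0\le c_i(t)\to0.
\]
The term $O(t)$ contributes nothing to \eqref{claim}, because $t\eta'(t)\to0$. Put $\zeta_i(t):=\la a_i,\eta(t)\ra$. Monotonicity yields $\zeta_i(t)\le\la\lm(t),\eta(t)\ra\le\alpha t$, so $\zeta_i(0+)\le0$. We verify $\limsup c_i\zeta_i'\le0$ in three exhaustive cases.

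If $\zeta_i(0+)<0$, then $0\le\la\lm(t),\eta(t)\ra\le c_i(t)\zeta_i(t)+O(t)$ forces $c_i(t)=O(t)$. Hence $c_i\zeta_i'\to0$ by \eqref{tame}. If $\zeta_i(0+)=0$ and $\zeta_i$ is nonincreasing near $0$, then $c_i\zeta_i'\le0$. If $\zeta_i(0+)=0$ and $\zeta_i$ is increasing near $0$, then $0\le\zeta_i/t\le\alpha$. By \eqref{tame}, $\zeta_i'=\zeta_i/t+t(\zeta_i/t)'$ is bounded, and again $c_i\zeta_i'\to0$. This proves \eqref{claim}.
\end{proof}

\section{Quadratic Growth Conditions and Error Bounds}\label{s4}

Throughout this section, problem \eqref{comp} is admissible. Put $\bar f:=\ph(\ox)+g(\oz)$ and
\begin{align}
G_\mu(x,z)&:=\ph(x)+g(z)+\la\mu,\Phi(x)-z\ra-\bar f\notag\\
&\phantom{:}=\big[L(x,\mu)-L(\ox,\mu)\big]+\big[g(z)-g(\oz)-\la\mu,z-\oz\ra\big].\label{G}
\end{align}
The first result extends \cite[Theorem~4.3]{HS21} to every $g$ satisfying (P).

\begin{Proposition}[uniform quadratic growth]\label{growth}
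If {\rm(P)} holds, there are $\gamma,\ve,\ell,r>0$ such that
\begin{equation}\label{ug}
G_\mu(x,z)\ge\ell\|x-\ox\|^2-r\|\Phi(x)-z\|^2
\end{equation}
for all $x\in\Th\cap\B_\gamma(\ox)$, $z\in\R^m$, and $\mu\in\Lm\cap\B_\ve(\olm)$.
\end{Proposition}
\begin{proof}
First let $\mu=\olm$. If no constants work, there are $x_j\to\ox$ in $\Th$ and $z_j\in\R^m$ with
\[
G_{\olm}(x_j,z_j)+j\|u_j\|^2<t_j^2/j,\quad\text{where }u_j:=\Phi(x_j)-z_j,\quad t_j:=\|x_j-\ox\|.
\]
Since $G_{\olm}(\ox,\cdot)\ge0$, we have $t_j>0$, and we may assume that $w_j:=(x_j-\ox)/t_j\to w\in T_\Th(\ox)$. The first bracket in \eqref{G} equals
\[
t_j\la\nabla_xL(\ox,\olm),w_j\ra+\tfrac12t_j^2\la\nabla_{xx}^2L(\ox,\olm)w,w\ra+o(t_j^2).
\]
Its first term is nonnegative, and so is the second bracket. It follows that $u_j=o(t_j)$ and $\la\nabla_xL(\ox,\olm),w\ra=0$. Thus $w\in K$ and $(z_j-\oz)/t_j\to\nabla\Phi(\ox)w$. Dividing by $t_j^2/2$ and passing to the limit contradicts \eqref{sosc}. So \eqref{ug} holds for $\mu=\olm$ with some constants $\gamma,\ell_0,r$.

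By \eqref{G} and Taylor's formula, there is $c>0$ with $G_\nu(x,z)\ge-c\|x-\ox\|^2$ for all $\nu\in\Lm\cap\B_1(\olm)$, $x\in\Th\cap\B_\gamma(\ox)$, and $z\in\R^m$. By (P), the set $\Lm-\olm$ coincides with a cone on $\B_\delta(0)$ for some $\delta\in(0,1]$. Choose $s\in(0,1)$ with $\ell:=(1-s)\ell_0-sc>0$, and put $\ve:=s\delta$. Every $\mu\in\Lm\cap\B_\ve(\olm)$ has the form $(1-s)\olm+s\nu$ with $\nu\in\Lm\cap\B_\delta(\olm)$. Now $G_\mu=(1-s)G_{\olm}+sG_\nu$ gives \eqref{ug}.
\end{proof}

Each method considered below produces solutions of the perturbed KKT system
\begin{equation}\label{pk}
x\in\Th,\qquad e\in\nabla_xL(x,\lm)+N_\Th(x),\qquad\lm\in\partial g(z),\qquad u=\Phi(x)-z.
\end{equation}

\begin{Proposition}[estimate for multipliers]\label{mult}
If $g$ is polyhedrally calm at $\oz$ for $\olm$, there is $\kappa>0$ such that every solution of \eqref{pk} with $(x,z,\lm)$ near $(\ox,\oz,\olm)$ satisfies
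\begin{equation}\label{me}
\dist(\lm,\Lm)\le\kappa\big(\|x-\ox\|+\|u\|+\|e\|\big).
\end{equation}
\end{Proposition}
\begin{proof}
Replace $\partial g(\oz)$ by a polyhedron that coincides with it near $\olm$. For $\lm$ near $\olm$, this changes neither $\dist(\lm,\partial g(\oz))$ nor $\dist(\lm,\Lm)$. Hoffman's bound \cite{Hof} therefore provides $c>0$ with
\[
\dist(\lm,\Lm)\le c\big(\dist(\lm,\partial g(\oz))+\dist(-\nabla_xL(\ox,\lm),N_\Th(\ox))\big).
\]
By (C), the first distance is $O(\|z-\oz\|)=O(\|x-\ox\|+\|u\|)$. Since $N_\Th(x)\subset N_\Th(\ox)$ for $x$ near $\ox$, the second is $O(\|x-\ox\|+\|e\|)$.
\end{proof}

These two propositions are all that the ALM needs. For definable $g$, the SOSC also gives a monotonicity property of the KKT system relative to its solutions.

\begin{Theorem}[monotonicity relative to solutions and error bounds]\label{minty}
Let $g$ be definable and polyhedrally calm at $\oz$ for $\olm$. Then there are $\ell,r,\kappa'>0$ such that every solution of \eqref{pk} with $(x,z,\lm)$ near $(\ox,\oz,\olm)$, and every $\mu\in\Lm$ near $\olm$, satisfy
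\begin{gather}
\la e,x-\ox\ra-\la\lm-\mu,u\ra\ge\ell\|x-\ox\|^2-r\|u\|^2,\label{star}\\
\Delta(x,\lm)\le\kappa'(\|e\|+\|u\|).\label{eb0}
\end{gather}
Moreover, for some $\kappa''>0$ the error bound
\begin{equation}\label{eb}
\Delta(x,\lm)\le\kappa''R(x,\lm)
\end{equation}
holds for all $(x,\lm)$ near $(\ox,\olm)$.
\end{Theorem}
\begin{proof}
If \eqref{star} fails for all constants, there are solutions of \eqref{pk} with $(x_j,z_j,\lm_j)\to(\ox,\oz,\olm)$, and $\mu_j\to\olm$ in $\Lm$, for which the left side $E_j$ of \eqref{star} satisfies
\[
E_j+j\|u_j\|^2<t_j^2/j,\quad\text{where }t_j:=\|x_j-\ox\|.
\]
Every $v\in N_\Th(x_j)$ satisfies $\la v,x_j-\ox\ra\ge0$. Hence
\begin{align*}
E_j\ge{}&\la\nabla_xL(x_j,\mu_j),x_j-\ox\ra+\la\lm_j-\mu_j,z_j-\oz\ra\\
&+\la\lm_j-\mu_j,\nabla\Phi(x_j)(x_j-\ox)-\Phi(x_j)+\Phi(\ox)\ra.
\end{align*}
The second term is nonnegative, which shows that $t_j>0$. The third is $o(t_j^2)$. Assuming that $w_j:=(x_j-\ox)/t_j\to w$, we get
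\[
E_j\ge t_j\la\nabla_xL(\ox,\mu_j),w_j\ra+t_j^2\la\nabla^2_{xx}L(\ox,\olm)w,w\ra+\la\lm_j-\mu_j,z_j-\oz\ra+o(t_j^2).
\]
Here the first and third terms are nonnegative. As before, it follows that $u_j=o(t_j)$, $w\in K$, and $(z_j-\oz)/t_j\to\nabla\Phi(\ox)w$. Dividing by $t_j^2$ and applying Proposition~\ref{euler} contradicts \eqref{sosc}.

To prove \eqref{eb0}, take $\mu=P_\Lm(\lm)$ and put $t:=\|x-\ox\|$ and $\beta:=\|e\|+\|u\|$. Then \eqref{star} and \eqref{me} give $\ell t^2\le(1+\kappa)\beta t+(\kappa+r)\beta^2$. Thus $t=O(\beta)$, and \eqref{me} yields \eqref{eb0}.

Finally, given $(x,\lm)$ near $(\ox,\olm)$, put $x':=P_\Th(x-\nabla_xL(x,\lm))$, $z:=\prox_g(\Phi(x)+\lm)$, and $\lm':=\lm+\Phi(x)-z$. Then $(x',z,\lm')$ solves \eqref{pk} with
\[
e=x-x'+\nabla_xL(x',\lm')-\nabla_xL(x,\lm),\qquad u=\Phi(x')-z.
\]
The vectors $x'-x$, $\lm'-\lm$, $e$, and $u$ are all $O(R(x,\lm))$, so \eqref{eb0} implies \eqref{eb}.
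\end{proof}

\section{Local Convergence Analysis of ALMs}\label{s5}

As in \cite{HS21}, the subproblems are localized to a fixed ball around $\ox$.

\begin{Algorithm}[augmented Lagrangian method]\label{alm}
Choose $(x^0,\lm^0)$, a radius $\gamma>0$, penalties $\rho_k>0$, and tolerances $\sigma_k\in[0,1]$. At iteration $k$, put $\ve_k:=\sigma_kR(x^k,\lm^k)$ and find $x^{k+1}\in\Th\cap\B_\gamma(\ox)$ with
\begin{gather}
\dist\big(-\nabla_x\AL(x^{k+1},\lm^k,\rho_k),N_\Th(x^{k+1})\big)\le\ve_k,\label{t1}\\
\AL(x^{k+1},\lm^k,\rho_k)\le\min_{x\in\Th\cap\B_\gamma(\ox)}\AL(x,\lm^k,\rho_k)+\ve_k^2/\rho_k.\label{t2}
\end{gather}
Let $\lm^{k+1}$ be the vector $\lm^+$ of \eqref{plus} for $(x^{k+1},\lm^k,\rho_k)$. The {\em exact} method takes for $x^{k+1}$ a point at which the minimum in \eqref{t2} is attained.
\end{Algorithm}

\begin{Theorem}[primal-dual linear convergence of the ALM]\label{pos}
Let $g$ be polyhedrally calm at $\oz$ for $\olm$, and let \eqref{comp} be admissible. For every sufficiently small $\gamma>0$ there are $\bar\rho,\bar\sigma,\bar\delta,c>0$ such that the following hold whenever $\rho_k\ge\bar\rho$, $\sigma_k\le\bar\sigma$, and $(x^0,\lm^0)\in\B_{\bar\delta}(\ox,\olm)$:
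\begin{enumerate}
\item at each iteration, every exact minimizer satisfies \eqref{t1} and \eqref{t2};
\item every run $\omega^k=(x^k,\lm^k)$ of Algorithm~{\rm\ref{alm}} converges to some $\hat\omega\in\Omega$, satisfies $\Delta(\omega^{k+1})\le\frac12\Delta(\omega^k)$, and obeys
\[
\|\omega^{k+1}-\hat\omega\|\le c\big(\rho_k^{-1/2}+\sigma_k\big)\|\omega^k-\hat\omega\|\le\tfrac12\|\omega^k-\hat\omega\|.
\]
\end{enumerate}
The convergence is thus Q-linear, and it is Q-superlinear if $\rho_k\to\infty$ and $\sigma_k\to0$.
\end{Theorem}
\begin{proof}
Take $\gamma,\ve,\ell,r$ from Proposition~\ref{growth}; any smaller $\gamma$ also works. We first study one iteration, assuming that $\rho:=\rho_k\ge\max\{4r,1\}$ and $\omega^k\in\B_\delta(\ox,\olm)$, where $\delta\le\ve$ will be chosen below. Write $x:=x^{k+1}$, let $z$ attain the minimum in \eqref{aug} for $(x,\lm^k,\rho)$, and put
\[
u:=\Phi(x)-z,\qquad\mu:=P_\Lm(\lm^k)\in\B_\ve(\olm),\qquad d:=\|\lm^k-\mu\|.
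\]
The choice $z=\oz$ in \eqref{aug} shows that $\AL(\ox,\lm^k,\rho)\le\bar f$. Therefore \eqref{t2} and \eqref{ug} give
\[
\frac{\ve_k^2}\rho\ge G_\mu(x,z)+\la\lm^k-\mu,u\ra+\frac\rho2\|u\|^2\ge\ell\|x-\ox\|^2+\frac\rho4\|u\|^2-d\|u\|.
\]
Since $d\|u\|\le\rho\|u\|^2/8+2d^2/\rho$, we obtain
\begin{equation}\label{one}
\|x-\ox\|\le\sqrt{\frac2{\ell\rho}}\,(d+\ve_k),\qquad\|\lm^{k+1}-\lm^k\|=\rho\|u\|\le4(d+\ve_k).
\end{equation}

Put $\Delta_k:=\Delta(\omega^k)$, and recall that $\ve_k=O(\sigma_k\Delta_k)$. By \eqref{one}, we can choose $\delta$, independently of $\rho$ and $\sigma_k$, so that $x$ is interior to $\B_\gamma(\ox)$ and $(x,z,\lm^{k+1})$ lies in the neighborhood of Proposition~\ref{mult}. So far only \eqref{t2} has been used. Exact minimizers, which exist by compactness, are therefore interior to the ball and satisfy \eqref{t1}.

By \eqref{plus} and \eqref{t1}, the triple $(x,z,\lm^{k+1})$ solves \eqref{pk} with some $\|e\|\le\ve_k$. Combining \eqref{me} and \eqref{one}, we find $c_1\ge1$, independent of $\rho_k$ and $\sigma_k$, such that
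\[
\Delta_{k+1}\le c_1q_k\Delta_k,\qquad\|\omega^{k+1}-\omega^k\|\le c_1\Delta_k,\qquad\text{where }q_k:=\rho_k^{-1/2}+\sigma_k.
\]
Set $c:=2c_1^2$ and $\bar\delta:=\delta/(1+2c_1)$, and choose $\bar\rho\ge\max\{4r,1\}$ and $\bar\sigma$ so that $cq_k\le1/2$. By induction, $\Delta_{k+1}\le\Delta_k/2$, and all iterates stay in $\B_\delta(\ox,\olm)$ because their total displacement is at most $2c_1\Delta_0$. The sequence is Cauchy and its limit $\hat\omega$ lies in $\Omega$. Finally,
\[
\|\omega^{k+1}-\hat\omega\|\le2c_1\Delta_{k+1}\le cq_k\Delta_k\le cq_k\|\omega^k-\hat\omega\|.\qedhere
\]
\end{proof}

For definable $g$, using \eqref{eb0} in place of \eqref{me} improves $\rho_k^{-1/2}$ to $\rho_k^{-1}$, the order obtained in \cite{HS21} for CPLQ functions.

We turn to the converse. For a subspace $\Th\subset\R^m$, consider the test problem
\begin{equation}\label{test}
\text{minimize}\;\;\tfrac12\|x\|^2-\la\olm,x\ra+g(\oz+x)\quad\text{subject to}\;\;x\in\Th.
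\end{equation}
It is strongly convex, and it is admissible with $\ox=0$ because $\dd^2g(\oz,\olm)\ge0$.

\begin{Theorem}[slow convergence on test problems]\label{neg}
Suppose that $g$ is not polyhedrally calm at $\oz$ for $\olm$. Then there is a subspace $\Th$ of codimension at most two such that the exact ALM for \eqref{test}, with any radius $\gamma$, has the following properties for every neighborhood $V$ of $\olm$:
\begin{enumerate}
\item for every sequence of penalties and every integer $N\ge1$,
\[
\sup_{\lm^0\in V\setminus\Lm}\frac{\dist(\lm^N,\Lm)}{\dist(\lm^0,\Lm)}\ge1;
\]
\item if {\rm(P)} fails or $g$ is definable, then for any $0<\rho_-\le\rho_+$ there is $\lm^0\in V$ such that $\dist(\lm^k,\Lm)^{1/k}\to1$ for all choices of $\rho_k\in[\rho_-,\rho_+]$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Assume \eqref{norm}. Take $\mu$ and $\xi$ from Proposition~\ref{flat}, with $\mu$ so small that $\|\mu\|<\gamma$ and the segment from $0$ to $\mu$ is interior to $V$. Put $C:=[\mu]+[\xi]$ and $\Th:=C^\perp$. Then $\Lm=S\cap C$, and $\xi\notin Q+[\mu]$ implies that $\la\xi,\cdot\ra\le0$ on $\Lm$. Consequently,
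\begin{equation}\label{low}
\dist(\lm,\Lm)\ge\la\xi,\lm\ra\quad\text{for all }\lm\in\R^m.
\end{equation}

Let $H:=g^*+\frac12\dist(\cdot,C)^2$, a nonnegative convex function that vanishes on $\Lm$. Ignore the ball constraint for the moment. By \eqref{plus}, the exact iterates satisfy $x^{k+1}=-P_\Th(\lm^{k+1})$ and $(\lm^k-\lm^{k+1})/\rho_k\in\partial H(\lm^{k+1})$. Thus, for every $p\in\R^m$,
\begin{equation}\label{pp1}
\la\lm^k-\lm^{k+1},p-\lm^{k+1}\ra\le\rho_k\big(H(p)-H(\lm^{k+1})\big),
\end{equation}
or equivalently
\begin{equation}\label{pp2}
\|\lm^{k+1}-p\|^2+\|\lm^{k+1}-\lm^k\|^2+2\rho_kH(\lm^{k+1})\le\|\lm^k-p\|^2+2\rho_kH(p).
\end{equation}
Taking $p=0$ gives $\|x^{k+1}\|\le\|\lm^{k+1}\|\le\|\lm^0\|$. Hence the ball constraint is inactive when $\|\lm^0\|<\gamma$.

To prove (a), start from $\lm^0=p_j:=\mu+t_j\xi_j$, as in \eqref{f1}. Then $H(p_j)=o(t_j^2)$, while $\dist(p_j,\Lm)=t_j+o(t_j)$ by \eqref{low} and $\mu\in\Lm$. Summing \eqref{pp2} with $p=p_j$ gives
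\[
\|\lm^N-p_j\|^2\le2(\rho_0+\dots+\rho_{N-1})H(p_j)=o(t_j^2).
\]
The ratio in (a) therefore tends to $1$ as $j\to\infty$.

To prove (b), start from $\lm^0=\mu/2+t\xi$ with a small $t>0$. If $\mu\ne0$, we require $t\le\|\mu\|/4$. Define
\[
\nu_k:=P_{[\mu]}(\lm^k),\qquad b_k:=\|\lm^k-\nu_k\|,\qquad s_k:=\la\xi,\lm^k\ra,
\]
so that $\dist(\lm^k,C)^2=b_k^2-s_k^2$. By \eqref{pp2} with $p=\mu/2$, we have $\|\lm^k-\mu/2\|\le t$. Hence $\nu_k=a_k\mu\in\Lm$ for some $a_k\in[1/4,1]$. With $p=\nu_k$, inequality \eqref{pp2} yields
\begin{equation}\label{b}
b_{k+1}^2+\rho_-(b_{k+1}^2-s_{k+1}^2)\le b_k^2,\qquad\|\lm^{k+1}-\lm^k\|\le b_k,\qquad\|\lm^{k+1}-\nu_k\|\le b_k.
\end{equation}
In particular, $b_k$ is nonincreasing.

{\bf Claim.} {\em For every $\theta>0$ there is $\beta>0$, independent of $k$, $t$, and the penalties in $[\rho_-,\rho_+]$, such that $0<b_k\le\beta$ implies $s_{k+1}\ge s_k-\theta b_k$.}

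To see this, put $M:=2/\theta$, $\tau:=Mb_k/a_k\le4Mb_k$, and
\[
p:=a_k(\mu+\tau\xi_\tau)=\nu_k+Mb_k\xi_\tau,
\]
with $\xi_\tau$ from \eqref{f2}. Since $g^*(p)\le g^*(\mu+\tau\xi_\tau)$, we have $H(p)=o(b_k^2)$ and $\xi_\tau\to\xi$ as $b_k\to0$, uniformly in $a_k$. By \eqref{pp1} and \eqref{b},
\[
Mb_k\la\lm^k-\lm^{k+1},\xi_\tau\ra\le\rho_+H(p)+\la\lm^k-\lm^{k+1},\lm^{k+1}-\nu_k\ra\le\rho_+H(p)+b_k^2.
\]
Therefore
\[
s_k-s_{k+1}\le b_k\Big(\frac\theta2+\|\xi_\tau-\xi\|+\frac{\rho_+H(p)}{Mb_k^2}\Big),
\]
which proves the claim.

Fix $\theta\in(0,1/2)$ with $(1-2\theta)^2(1+3\rho_-/4)\ge1$, and take $t\le\beta$. We show by induction that $s_k\ge b_k/2>0$. This holds for $k=0$, since $s_0=b_0=t$. If it holds for $k$, the claim gives $s_{k+1}\ge(1-2\theta)b_k/2>0$. Suppose that $s_{k+1}<b_{k+1}/2$. Then \eqref{b} gives $b_k^2\ge(1+3\rho_-/4)b_{k+1}^2$, and hence $s_{k+1}\ge b_{k+1}/2$, a contradiction.

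If $b_k$ has a positive limit, then $s_k$ is bounded away from $0$. If $b_k\to0$, the claim with arbitrary $\theta$ gives $\liminf s_{k+1}/s_k\ge1$. In both cases $\liminf s_k^{1/k}\ge1$. Since $s_k\le\dist(\lm^k,\Lm)\le t$, assertion (b) follows.
\end{proof}

We can now state the main result.

\begin{Theorem}[characterization of linear convergence under the SOSC]\label{main}
Let $g$ be proper, lower semicontinuous, and convex, and let $\olm\in\partial g(\oz)$. The following are equivalent:
\begin{enumerate}
\item $g$ is polyhedrally calm at $\oz$ for $\olm$;
\item the conclusions of Theorem~{\rm\ref{pos}} hold for every admissible problem;
\item for every subspace $\Th$ of codimension at most two, the exact ALM for \eqref{test} converges linearly around $(0,\olm)$ for at least one radius and one sequence of penalties.
\end{enumerate}
If $g$ is definable, they are also equivalent to the following:
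\begin{enumerate}[start=4]
\item for every such $\Th$ there are a radius and a constant penalty for which each exact run for \eqref{test} started near $(0,\olm)$ satisfies $\limsup_k\dist(\lm^k,\Lm)^{1/k}<1$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Theorem~\ref{pos} gives (a)$\Rightarrow$(b). Since \eqref{test} is admissible, (b) implies (c) and (d). Suppose that (a) fails. With $x^0=0$ and $N$ such that $cq^N<1$, Theorem~\ref{neg}(a) contradicts \eqref{lin}, so (c) fails. For definable $g$, Theorem~\ref{neg}(b) shows that (d) fails.
\end{proof}

\section{Local Convergence Analysis of Splitting Methods}\label{s6}

Under the SOSC alone, the subproblems of Algorithm~\ref{alm} need not be locally convex. The first method of this section avoids them. It replaces the minimization of $\AL(\cdot,\lm^k,\rho)$ by one projected gradient step.

\begin{Algorithm}[linearized ADMM]\label{admm}
Given $\rho,\tau>0$ and $(x^k,\lm^k)$, set
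\begin{align*}
z^k&:=\prox_{g/\rho}(\Phi(x^k)+\lm^k/\rho),&y^k&:=\lm^k+\rho(\Phi(x^k)-z^k),\\
x^{k+1}&:=P_\Th\big(x^k-\tau\nabla_xL(x^k,y^k)\big),&\lm^{k+1}&:=\lm^k+\rho(\Phi(x^{k+1})-z^k).
\end{align*}
\end{Algorithm}

The second method applies when $\Th$ is a subspace that links otherwise independent blocks, as nonanticipativity does in stochastic programming. Its subproblem then separates into the blocks, provided that the set $U$ below is a box.

\begin{Algorithm}[progressive decoupling]\label{pd}
Let $\Th$ be a subspace, $\rho>0$, and $U$ a compact neighborhood of $\ox$. Given $(x^k,\lm^k,v^k)\in\Th\times\R^m\times\Th^\perp$, let $\hat x^k$ minimize
\[
\AL(x,\lm^k,\rho)+\la v^k,x\ra+\frac\rho2\|x-x^k\|^2
\]
over $U$. Let $\lm^{k+1}$ be the vector $\lm^+$ of \eqref{plus} for $(\hat x^k,\lm^k,\rho)$, and set $x^{k+1}:=P_\Th(\hat x^k)$ and $v^{k+1}:=v^k+\rho(\hat x^k-x^{k+1})$.
\end{Algorithm}

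For Algorithm~\ref{pd}, linear convergence refers to the iterates $(x^k,\lm^k,v^k)$, the set $\Omega=\{(\ox,\lm,-\nabla_xL(\ox,\lm))\mid\lm\in\Lm\}$, and the point $\bar\omega\in\Omega$ with $\lm=\olm$.

\begin{Theorem}[linear convergence of splitting methods]\label{split}
Let $g$ be definable and polyhedrally calm at $\oz$ for $\olm$, and let \eqref{comp} be admissible. Then there are $\bar\rho,\bar\tau,\gamma>0$ such that, for every $\rho\ge\bar\rho$:
\begin{enumerate}
\item Algorithm~{\rm\ref{admm}} converges linearly around $\bar\omega$ whenever $0<\tau\le\bar\tau/\rho$;
\item if $\Th$ is a subspace, Algorithm~{\rm\ref{pd}} converges linearly around $\bar\omega$ whenever $U\subset\B_\gamma(\ox)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
In each case we find a Euclidean norm $|\cdot|$ and $c>0$ such that
\begin{equation}\label{fej}
|\omega^{k+1}-\omega|^2\le|\omega^k-\omega|^2-c\dist(\omega^{k+1},\Omega)^2
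\end{equation}
whenever $\omega^k$ and $\omega\in\Omega$ lie in a small ball around $\bar\omega$, with the ball and the distance taken in that norm. This suffices. The choice $\omega=\bar\omega$ keeps the iterates in the ball. Taking for $\omega$ the projection of $\omega^k$ onto $\Omega$ gives $\dist(\omega^{k+1},\Omega)\le(1+c)^{-1/2}\dist(\omega^k,\Omega)$, and also $|\omega^l-\omega^k|\le2\dist(\omega^k,\Omega)$ for $l\ge k$. Hence the run converges and \eqref{lin} holds.

(a) Take $\ell,r$ from Theorem~\ref{minty}. Let $M>0$ be a Lipschitz constant, near $\ox$, of $\Phi$ and of $\nabla_xL(\cdot,y)$ for $y$ near $\olm$. For fixed $\rho$ and $\tau$, the triple $(x^{k+1},z^k,y^k)$ tends to $(\ox,\oz,\olm)$ as $\omega^k\to\bar\omega$. With $p:=x^{k+1}-x^k$, it solves \eqref{pk} for
\[
e=-p/\tau+\nabla_xL(x^{k+1},y^k)-\nabla_xL(x^k,y^k),\qquad u=(\lm^{k+1}-\lm^k)/\rho.
\]
Moreover, $\|y^k-\lm^{k+1}\|\le\rho M\|p\|$. Put $t:=\|x^{k+1}-\ox\|$. For $\mu\in\Lm$ near $\olm$, inequality \eqref{star} gives
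\[
-\frac1\tau\la p,x^{k+1}-\ox\ra-\la\lm^{k+1}-\mu,u\ra\ge\ell t^2-r\|u\|^2-M\|p\|t-\rho M\|p\|\|u\|.
\]
Define $|(x,\lm)|^2:=\|x\|^2/(2\tau)+\|\lm\|^2/(2\rho)$ and $\omega:=(\ox,\mu)$. The left side equals
\[
|\omega^k-\omega|^2-|\omega^{k+1}-\omega|^2-\frac1{2\tau}\|p\|^2-\frac\rho2\|u\|^2.
\]
We use $M\|p\|t\le\frac\ell2t^2+\frac{M^2}{2\ell}\|p\|^2$ and $\rho M\|p\|\|u\|\le\frac\rho4\|u\|^2+\rho M^2\|p\|^2$. If $\rho\ge\max\{8r,1/(2\ell)\}$ and $\tau\le1/(8M^2\rho)$, we arrive at
\[
|\omega^k-\omega|^2-|\omega^{k+1}-\omega|^2\ge\frac1{4\tau}\|p\|^2+\frac\rho8\|u\|^2+\frac\ell2t^2.
\]
By \eqref{me}, $\dist(\lm^{k+1},\Lm)\le\rho M\|p\|+\kappa\big(t+\|u\|+(\tau^{-1}+M)\|p\|\big)$. This proves \eqref{fej}.

(b) Rewrite the problem without a set constraint, with outer function $\tilde g(z,z'):=g(z)+\delta_{\{0\}}(z')$ on $\R^m\times\Th^\perp$ and inner map $\tilde\Phi:=(\Phi,P_{\Th^\perp})$. Here $\delta_{\{0\}}$ is the indicator of the origin. The function $\tilde g$ is definable and polyhedrally calm, the SOSC is unchanged, and the multipliers are the pairs $(\lm,-\nabla_xL(\ox,\lm))$ with $\lm\in\Lm$. Take constants $\gamma,\ell,r$ for this problem that work in both Proposition~\ref{growth} and Theorem~\ref{minty}, and let $\rho\ge4r$.

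The function minimized in Algorithm~\ref{pd} is the augmented Lagrangian of the rewritten problem plus $\frac\rho2\|P_\Th(x-x^k)\|^2$. When $\omega^k=\bar\omega$, its only minimizer on $U$ is $\ox$, by \eqref{ug}. By continuity and compactness, $\hat x^k\to\ox$ as $\omega^k\to\bar\omega$. For $\omega^k$ near $\bar\omega$, the point $\hat x^k$ is therefore interior to $U$. Together with the multiplier $(\lm^{k+1},v^{k+1})$, it solves \eqref{pk} for the rewritten problem, with
\[
e=\rho(x^k-x^{k+1})\in\Th,\qquad u=(\lm^{k+1}-\lm^k,v^{k+1}-v^k)/\rho.
\]
Note that $\la e,\hat x^k-\ox\ra=\la e,x^{k+1}-\ox\ra$. Define $|(x,\lm,v)|^2:=\frac\rho2\|x\|^2+\frac1{2\rho}\|(\lm,v)\|^2$. Expanding the inner products in \eqref{star} as in part (a) gives
\[
|\omega^k-\omega|^2-|\omega^{k+1}-\omega|^2\ge\frac1{2\rho}\|e\|^2+\frac\rho4\|u\|^2+\ell\|\hat x^k-\ox\|^2.
\]
Since $\|x^{k+1}-\ox\|\le\|\hat x^k-\ox\|$, estimate \eqref{me} again yields \eqref{fej}.
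\end{proof}

In particular, for a nonlinear program or a CPLQ composite problem, the SOSC alone guarantees that accuracy $\ve$ is reached from nearby starting points with $O(\log(1/\ve))$ evaluations of the data, their first derivatives, $\prox_{g/\rho}$, and $P_\Th$.

\begin{Theorem}[characterization for error bounds and splitting methods]\label{main2}
Let $g$ be proper, lower semicontinuous, convex, and definable, and let $\olm\in\partial g(\oz)$. The following are equivalent:
\begin{enumerate}
\item $g$ is polyhedrally calm at $\oz$ for $\olm$;
\item every admissible problem satisfies the error bound \eqref{eb};
\item for every admissible problem, Algorithm~{\rm\ref{admm}} converges linearly around $\bar\omega$ for some $\rho$ and $\tau$;
\item for every admissible problem in which $\Th$ is a subspace, Algorithm~{\rm\ref{pd}} converges linearly around $\bar\omega$ for some $\rho$ and $U$.
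\end{enumerate}
\end{Theorem}
\begin{proof}
By Theorems~\ref{minty} and~\ref{split}, (a) implies the other statements. Suppose that (a) fails, and assume \eqref{norm}. Take the test problem and the points $p_j=\mu+t_j\xi_j$ from the proof of Theorem~\ref{neg}. Rescaling $\mu$ does not change this problem, so the $p_j$ can be placed in any given neighborhood of $0$. We have $P_\Th(p_j)=o(t_j)$. For fixed $\rho>0$, Moreau's decomposition and $g^*\ge0$ give
\begin{equation}\label{small}
\rho\|\prox_{g/\rho}(p_j/\rho)\|=\|p_j-\prox_{\rho g^*}(p_j)\|\le\sqrt{2\rho g^*(p_j)}=o(t_j).
\end{equation}
Thus $R(0,p_j)=o(t_j)$, whereas $\Delta(0,p_j)=t_j+o(t_j)$. So (b) fails.

Start Algorithm~\ref{admm} at $\omega_j:=(0,p_j)$. By \eqref{small}, its first step has length $o(t_j)$. Start Algorithm~\ref{pd} at $\omega_j:=(0,p_j,-\mu-t_j\xi)$. Its subproblem is strongly convex, with gradient $o(t_j)$ at $x=0$ by \eqref{small}, so its first step also has length $o(t_j)$. On the test problem, one iteration of either method is given near $\bar\omega$ by a Lipschitz map. Hence, for each fixed $N$, the $N$th iterate is $\omega_j+o(t_j)$. Since $\dist(\omega_j,\Omega)\ge t_j+o(t_j)$, estimate \eqref{lin} is violated once $cq^N<1$. So (c) and (d) fail.
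\end{proof}

Definability cannot be dropped from Theorem~\ref{main2}, although it is not needed for the equivalence of (a)--(c) in Theorem~\ref{main}.

\begin{Example}[linear convergence of the ALM without an error bound]\label{osc}
Let $g(z):=z^2(2+\sin\ln|z|)$ on $\R$, with $g(0):=0$. For $z\ne0$,
\[
g'(z)=z(4+2\sin\ln|z|+\cos\ln|z|),\qquad g''(z)=4+\sin\ln|z|+3\cos\ln|z|.
\]
So $g$ is convex with a Lipschitz derivative, and it is polyhedrally calm at $0$ for $0$. Moreover, $\dd^2g(0,0)(w)=2w^2$. The problem with $\ph(x)=-0.9x^2$, $\Phi(x)=x$, and $\Th=\R$ is admissible at $\ox=0$, and Theorem~\ref{pos} applies to it. However, $4-\sqrt5<1.8$, so the equation $g'(x)=1.8x$ has nonzero solutions $x_j\to0$. The pairs $(x_j,1.8x_j)$ have zero residual and are fixed points of Algorithm~\ref{admm}. Statements (b) and (c) of Theorem~\ref{main2} both fail.
\end{Example}

\section{Examples of Composite Optimization Problems}\label{s7}

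Conditions (P) and (C) can usually be read off from a formula for $\partial g$. A separable sum satisfies them exactly when each summand does, so the cases below can be combined.

\begin{enumerate}[itemsep=4pt]
\item {\em CPLQ functions.} The values of $\partial g$ are polyhedral, and $\gph\partial g$ is a finite union of polyhedra \cite[Propositions~10.21 and 12.30]{RW}. Such mappings are calm \cite{Rob}. Theorems~\ref{pos} and~\ref{split} therefore apply at every point, with any polyhedral $\Th$. This covers nonlinear programs, minimax problems, $\ell_1$ models, and extended linear-quadratic programs.

\item {\em Piecewise smooth functions.} Let $g$ be finite and convex, and locally a selection of finitely many functions $g_i$ with Lipschitz gradients. Then $\partial g(z)$ is the convex hull of those $\nabla g_i(z)$ for which $z$ lies in the closure of the interior of $\{g=g_i\}$; see \cite[Proposition~4.3.1]{Sch}. For $z$ near $\oz$, each such index also qualifies at $\oz$. Hence (P) and (C) hold, and they persist when the indicator of a polyhedron is added. The pieces may have curved boundaries, and no nondegeneracy is required of them.

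\item {\em A function that is not piecewise smooth.} The convex function $g(z)=(z_1^4+z_2^2)^{1/2}$ is smooth away from $0$, and the limits of its gradients at $0$ fill the segment $\partial g(0)=\{0\}\times[-1,1]$. Since $|\partial g/\partial z_1|\le2|z_1|$ and $|\partial g/\partial z_2|\le1$, it is polyhedrally calm everywhere.

\item {\em Cones and norms.} If $g$ is the indicator of a closed convex cone, then $\partial g(0)$ is the polar cone. If $g$ is a norm, then $\partial g(0)$ is the dual unit ball. A cone that is polyhedral near its vertex is polyhedral, and a compact convex set that is polyhedral near each of its points has finitely many extreme points. Thus the SOSC suffices at all points of $\gph\partial g$ if and only if the cone or the norm is polyhedral.

\item {\em Semidefinite programming.} Let $g$ be the indicator of the positive semidefinite cone, and let $\Pi$ project onto $\ker\bar Z$. If $Y\in\partial g(Z)$, then $Y\preceq0$ and $ZY=0$, so $\|\bar ZY\|\le\|Z-\bar Z\|\|Y\|$. For bounded $Y$ it follows that $Y-\Pi Y\Pi=O(\|Z-\bar Z\|)$, and $\Pi Y\Pi\in\partial g(\bar Z)$. Hence (C) always holds. The set $\partial g(\bar Z)$ is the negative semidefinite cone on $\ker\bar Z$. When $\dim\ker\bar Z\ge2$, it is polyhedral near $\bar Y$ only if $\bar Y$ lies in its relative interior. So the SOSC suffices for all data exactly when strict complementarity holds or $\dim\ker\bar Z\le1$.

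\item {\em Second-order cones, group norms, and powers.} For the second-order cone in dimension at least three, polyhedral calmness fails exactly when $\oz=0$ and $\olm$ lies on the boundary of the polar cone. For the Euclidean norm in dimension at least two, it fails exactly when $\oz=0$ and $\|\olm\|=1$. In both cases (C) holds and (P) does not. For $g(z)=|z|^p$ with $1<p<2$, at $\oz=\olm=0$, condition (P) holds and (C) does not.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{BKSV} M. Benning, F. Knoll, C.-B. Sch\"onlieb, and T. Valkonen, Preconditioned ADMM with nonlinear operator constraint, in {\em System Modeling and Optimization}, Springer, 2016, 117--126.
\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle, Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence, {\em Math. Oper. Res.} 43 (2018), 1210--1232.
\bibitem{CST} Y. Cui, D. Sun, and K.-C. Toh, On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming, {\em Math. Program.} 178 (2019), 381--415.
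\bibitem{DDJ} J. Diakonikolas, C. Daskalakis, and M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, {\em Proc. AISTATS}, 2021.
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, {\em Duke Math. J.} 84 (1996), 497--540.
\bibitem{FS} D. Fern\'andez and M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, {\em SIAM J. Optim.} 22 (2012), 384--407.
\bibitem{Fis} A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, {\em Math. Program.} 94 (2002), 91--124.
\bibitem{HMS} N. T. V. Hang, B. S. Mordukhovich, and M. E. Sarabi, Augmented Lagrangian method for second-order cone programs under second-order sufficiency, {\em J. Global Optim.} 82 (2022), 51--81.
\bibitem{HS21} N. T. V. Hang and M. E. Sarabi, Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems, {\em SIAM J. Optim.} 31 (2021), 2665--2694.
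\bibitem{HS23} N. T. V. Hang and E. Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, arXiv:2307.15627.
\bibitem{Har} S. M. Harwood, Analysis of the alternating direction method of multipliers for nonconvex problems, arXiv:1902.07815.
\bibitem{Hes} M. R. Hestenes, Multiplier and gradient methods, {\em J. Optim. Theory Appl.} 4 (1969), 303--320.
\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, {\em J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{KS} C. Kanzow and D. Steck, Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization, {\em Math. Program.} 177 (2019), 425--438.
\bibitem{Kle} V. Klee, Some characterizations of convex polyhedra, {\em Acta Math.} 102 (1959), 79--107.
\bibitem{LTT} D. R. Luke, M. Teboulle, and N. H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, {\em Math. Program.} 180 (2020), 1--31.
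\bibitem{Mir} H. Mirkil, New characterizations of polyhedral cones, {\em Canad. J. Math.} 9 (1957), 1--4.
\bibitem{Pen} T. Pennanen, Local convergence of the proximal point algorithm and multiplier methods without monotonicity, {\em Math. Oper. Res.} 27 (2002), 170--191.
\bibitem{Pow} M. J. D. Powell, A method for nonlinear constraints in minimization problems, in {\em Optimization}, Academic Press, 1969, 283--298.
\bibitem{Rob} S. M. Robinson, Some continuity properties of polyhedral multifunctions, {\em Math. Program. Stud.} 14 (1981), 206--214.
\bibitem{R76} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, {\em Math. Oper. Res.} 1 (1976), 97--116.
\bibitem{R19} R. T. Rockafellar, Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity, {\em Set-Valued Var. Anal.} 27 (2019), 863--893.
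\bibitem{R23} R. T. Rockafellar, Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming, {\em Math. Program.} 199 (2023), 375--420.
\bibitem{RW} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, 1998.
\bibitem{Sch} S. Scholtes, {\em Introduction to Piecewise Differentiable Equations}, Springer, 2012.
\bibitem{WD} S. Wang and C. Ding, Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming, arXiv:2110.10594.
\bibitem{XYL} X. Xie, L. Yang, and Q. Li, Local convergence analysis of ADMM for nonconvex composite optimization, arXiv:2603.20751.
\bibitem{ZS} Z. Zhou and A. M.-C. So, A unified approach to error bounds for structured convex optimization problems, {\em Math. Program.} 165 (2017), 689--728.
\end{thebibliography}
\end{document}
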